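# Online Conformal Abstention Under a Switching Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

An online conformal abstainer learns only from the answers it releases. Lee, Jung, and Park showed that this partial feedback suffices for full-information regret, using a learner that draws a new abstainer in every round. We ask how often the deployed abstainer really has to change.

We propose `ExALS`, which competes with any finite class $\mathcal H$ of abstainers, switches at most $S$ times, and has regret $O(\sqrt{T\ln|\mathcal H|}+T\ln|\mathcal H|/S)$ on every fixed sequence. Thus $O(\sqrt{T\ln|\mathcal H|})$ switches suffice for regret and selective risk (SR) violation of the same order. To our knowledge, the best earlier bound on regret plus switches for general classes was of order $T^{2/3}$.

`ExALS` deploys AND/OR combinations of members of $\mathcal H$. We prove that a learner confined to $\mathcal H$ attains the rate $\sqrt T$ if and only if $\mathcal H$ is closed under AND and OR, and that its rate is otherwise $\widetilde\Theta(T^{2/3})$. For every closed class, including thresholds, our bound is optimal up to a constant for all $T$ and $S$, even with full feedback. For infinite classes, the Littlestone dimension determines the rate up to a logarithmic factor.

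## 1 Introduction

A language model can limit its rate of wrong answers by replying "I don't know" when its confidence is low. Lee, Jung, and Park [1] learn the confidence threshold online from thumbs-up and thumbs-down signals. Their algorithm, `ExAUL`, has regret $O(\sqrt{T\ln|\mathcal H|})$ over a grid $\mathcal H$ of thresholds, and this yields a bound on the SR violation.

However, `ExAUL` redraws its threshold for every question. A deployed abstention policy may have to be reviewed, distributed, and kept consistent across users, so changing it is costly. The redraws also drive exploration: holding an abstainer fixed hides all feedback on the inputs it rejects. We therefore ask: *how often must a certified abstainer change, and which classes of abstainers can be learned with few changes?*

We answer both parts. First, we give a learner that attains the full-information trade-off between regret and switches for any finite class, with a hard cap on switches and a high-probability regret bound. The class may use several scores, or the content of the question, in any way. Second, we prove a matching lower bound. Third, we determine when the learner can stay inside its class. The table summarizes the bounds on expected regret plus switches for $T\ge\ln|\mathcal H|$.

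| Class $\mathcal H$ | Deployed abstainers | Earlier upper bound | This paper |
|---|---|---|---|
| nested | in $\mathcal H$ | $O(\sqrt{T\ln\lvert\mathcal H\rvert}\,\ln^2(\lvert\mathcal H\rvert T))$ [2] | $\Theta(\sqrt{T\ln\lvert\mathcal H\rvert})$ |
| closed under AND and OR | in $\mathcal H$ | $O(T^{2/3}\ln^{1/3}\lvert\mathcal H\rvert)$ [3, 4] | $\Theta(\sqrt{T\ln\lvert\mathcal H\rvert})$ |
| not closed | in $\mathcal H$ | $O(T^{2/3}\ln^{1/3}\lvert\mathcal H\rvert)$ | $\widetilde\Theta(T^{2/3})$ for fixed $\mathcal H$ |
| arbitrary | AND/OR combinations | $O(T^{2/3}\ln^{1/3}\lvert\mathcal H\rvert)$ | $O(\sqrt{T\ln\lvert\mathcal H\rvert})$ |

### 1.1 Related Work

**Conformal Abstention and Apple Tasting.** Risk-controlled abstention was first studied for i.i.d. data [5, 6]. We take the online problem, its loss, and the regret-to-SR conversion from [1]. Feedback on accepted inputs only is known as apple tasting [7]. With unlimited switching, its agnostic regret is governed by the Littlestone dimension [8].

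**Learning with Few Switches.** With full feedback, regret and switches can both be $O(\sqrt{T\ln|\mathcal H|})$ [9, 10]. Altschuler and Talwar [11] determine the trade-off under a hard budget up to logarithmic factors. With bandit feedback, mini-batching gives $T^{2/3}$ [3], and this exponent is optimal [12].

**Feedback Graphs.** The closest work is by Cesa-Bianchi et al. [2]. They obtain $\widetilde O(\sqrt T)$ expected regret and switches exactly for graphs in which every pair of actions has a member that observes both losses. An abstainer always observes another's loss when it answers a superset of its inputs, so their condition holds only for nested classes.

We use their principle that steering by observed comparisons can pay for the variance of loss estimates, and their idea of leaving rarely played actions quickly. Our new ingredients are an amplification step for non-nested classes, a queueing scheme that loses no logarithmic factor, and a steering rule that also pays for its own variance.

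## 2 Online Risk-Controlled Abstention Under a Switching Budget

Fix a generator. An *abstainer* is a map $h:\mathcal X\to\{0,1\}$, where $h(x)=1$ means that the generated answer to $x$ is released. The class $\mathcal H$ contains the always-abstaining rule $\mathbf 0$ and at least one other rule. It is finite unless stated otherwise. In [1], it consists of the rules $\mathbb 1(f(x)\ge\tau)$ for a confidence score $f$.

We call $\mathcal H$ *closed* if it contains $h\vee h'$ and $h\wedge h'$ whenever it contains $h$ and $h'$. Let $\overline{\mathcal H}$ be the smallest closed class containing $\mathcal H$. Threshold classes are closed.

In round $t$, the learner (1) deploys an abstainer $h_t$, (2) sees $x_t$, and (3) sees the error $e_t\in[0,1]$ if $h_t(x_t)=1$. It is *proper* if always $h_t\in\mathcal H$. For a target risk $\alpha\in(0,1)$ and a parameter $\lambda>0$, the loss of [1] is
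$$\ell_t(h)=\frac{1-h(x_t)+\lambda\big(h(x_t)(e_t-\alpha)+\alpha\big)}{1+\lambda}=\ell_t(\mathbf 0)-g_t\,h(x_t),\qquad g_t:=\frac{1+\lambda(\alpha-e_t)}{1+\lambda}.$$
We call $g_t\in[-1,1]$ the *gain* of answering.

**Goal.** We want to keep the regret, the SR violation, and the number of switches small:
$$\mathbf{Reg}_t=\max_{h\in\mathcal H}\sum_{s\le t}g_s\big(h(x_s)-h_s(x_s)\big),\qquad \mathcal V_t=\sum_{s\le t}h_s(x_s)(e_s-\alpha),\qquad \mathbf{Sw}_T=\sum_{t=2}^T\mathbb 1(h_t\ne h_{t-1}).$$
The SR exceeds $\alpha$ by $\mathcal V_T$ divided by the number of answers.

For regret, the sequence $(x_t,e_t)$ is arbitrary but fixed in advance. This restriction is needed because a fully adaptive adversary forces linear regret on any learner with $o(T)$ switches, even with full feedback [11]. Our bounds on switches and SR violation hold against every adversary.

## 3 `ExALS`: Exponential Weights for Abstention with Layered Steering

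The learner works in blocks of $L=2^J$ rounds, where $J\ge1$. During a block it keeps a fixed distribution $p$ with full support on $\mathcal H$. Number the rounds of the block $1,\dots,L$, and define
$$q(x)=\sum_hp(h)h(x),\qquad Q_u(x)=\mathbb 1(q(x)>u)\quad(u\ge0).$$
The voting rule $Q_u$ lies in $\overline{\mathcal H}$, since $Q_u=\bigvee_{F\subseteq\mathcal H:\,p(F)>u}\bigwedge_{h\in F}h$.

A *schedule* $\sigma=(\sigma_1,\dots,\sigma_L)$ is a sequence of abstainers computed from earlier inputs and internal randomness, without using the block's feedback. Its gain is $G(\sigma)=\sum_tg_t\sigma_t(x_t)$. We define $G(h)$ and $G(q)$ in the same way.

An estimate of $G(h)$ obtained with a constant number of switches can have second moment $L^2$. This is why mini-batching gives $T^{2/3}$. We will earn enough extra gain within each block to cancel that second moment.

### 3.1 Steering from One Observation

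The procedure **Steer** takes two schedules $\sigma^+,\sigma^-$, an integer $n$, and a set of rounds $I=\{t_1<\dots<t_r\}$ with $r\le n$. We require $\sigma_t^+(x_t)=\sigma_t^-(x_t)$ for $t\notin I$, and that membership of $t$ in $I$ is known by the end of round $t$. Put
$$z_a=g_{t_a}\big(\sigma^+_{t_a}(x_{t_a})-\sigma^-_{t_a}(x_{t_a})\big),\qquad D_a=z_1+\dots+z_a,$$
with $z_a=0$ for $r<a\le n$.

Steer independently draws a uniform sign $\xi$, a uniform index $i\in[n]$, and an index $k$. With probability $1/2$ it sets $k=n$, and otherwise $k$ is uniform on $[n]$. In round $t$, with $a=1+|I\cap[1,t-1]|$, it deploys
$$\sigma_t^+\vee\sigma_t^-\ \text{ if }a=i,\qquad \sigma_t^{\zeta}\ \text{ if }i<a\le k,\qquad \sigma_t^{\xi}\ \text{ otherwise}.$$
Here $\zeta$ is a sign with mean $z_i$, drawn after round $t_i$. The learner knows $z_i$, because either $z_i=0$ or that round was answered.

**Lemma 1.** *Fix the schedules. Let $Y$ be the gain of Steer, $M=\frac12(G(\sigma^+)+G(\sigma^-))$, and $\Gamma=\frac12D_n^2+\frac1{2n}\sum_{a=1}^nD_a^2$. Then*
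$$\mathbb E[Y-M]\ge\frac{\Gamma}{4n}-1,\qquad \mathbb E(Y-M)^2\le12\Gamma+4.$$

Thus Steer profits from the squared difference between the schedules, whichever is better. All proofs are in Appendix A.

### 3.2 Amplifying Rarely Answered Inputs

On inputs with $q(x)\approx v\ll1$, two samples from $p$ rarely disagree. Steering between them earns about a $v$ fraction of what estimation costs. We recover the missing factor by taking the OR of about $1/v$ samples.

For $v\in(0,1)$, let $m=\lceil1/(4v)\rceil$ and $b=(1-2v)^{m-1}$, reading zeroth powers as $1$. Independently draw $h^{(1)},\dots,h^{(m)}\sim p$ and a level $w\in[v,2v]$ with
$$\mathbb P(w<u)=b(1-u)^{1-m}\qquad(v<u\le2v).$$
This law has an atom at $v$, and $w=v$ when $m=1$. Define
$$A_v=Q_{2v}\vee\Big(Q_w\wedge\big(h^{(1)}\vee\dots\vee h^{(m)}\big)\Big)\in\overline{\mathcal H}.$$

**Lemma 2.**

*(a) Let $F(h)=\sum_{t\in I}g_th(x_t)$, where $v<q(x_t)\le2v$ for all $t\in I$. Then $\operatorname{Var}F(A_v)\ge\frac1{16v}\operatorname{Var}_{h\sim p}F(h)$.*

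*(b) We have $\mathbb P(A_v(x)=1)=\psi_v(q(x))$ for a nondecreasing $\psi_v:[0,1]\to[0,1]$ with $\psi_v(1)=1$. This function equals $0$ up to $v$, equals $1$ above $2v$, and is $(1/v)$-Lipschitz on $(v,2v]\cap[0,1]$.*

### 3.3 Scheduling the Layers

Inputs with $q(x)\approx v$ may be answered only about a $v$ fraction of the time. To keep their importance-weighted sum of order $L$, we observe about $vL$ of them per visit. Queues arrange this for all scales with at most one visit per block.

**Layers.** Draw $\theta$ uniformly from $[1,2)$. For $j\le J$, put
$$v_j=\theta2^{-j},\qquad n_j=2^{-j}L,\qquad\Lambda_j=\{x:v_j<q(x)\le2v_j\}.$$
Also put $v_{J+1}=0$, $n_{J+1}=1$, and $\Lambda_{J+1}=\{x:0<q(x)\le v_J\}$. The layers partition $\{q>0\}$, and $\sum_jn_j=L$.

**Tickets.** Layer $j$ has a first-in-first-out queue of $n_j$ tickets. Tickets $1,\dots,L$ fill the queues initially. If $x_t\in\Lambda_j$, then after round $t$ the first ticket leaves queue $j$ and ticket $L+t$ joins it.

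A ticket is *active* while it is in a queue. For a ticket $\iota$ of queue $j$, let $I_\iota$ be the set of rounds in which it is active and $x_t\in\Lambda_j$. By construction,
$$|I_\iota|\le n_j,\quad\text{and each round with }x_t\in\Lambda_j\text{ lies in exactly }n_j\text{ of the sets }I_\iota.\tag{1}$$

**Plans.** Define
$$\Psi(u)=\frac14\int_{1/L}^1\big(\psi_v(u)+\mathbb 1(u>v)\big)\,dv,\qquad\rho(u)=\frac{u-\Psi(u)}{1-\Psi(1)}.$$
A *plan* independently draws $\theta$, a uniform ticket $\iota\in[2L]$, a level $U$ with distribution function $\rho$, and a uniform mode in {observe, compare}. It specifies two schedules.

- While $\iota$ is inactive, both deploy $Q_U$.
- While $\iota$ is active in queue $j$, both deploy $Q_{v_j}$ if the mode is observe or $j=J+1$. Otherwise they deploy two independent copies of $A_{v_j}$, each drawn once.

The plan sets $I=I_\iota$ and $n=n_j$. If the ticket is never active, it sets $I=\emptyset$ and $n=1$. The schedules coincide before activation, so Steer can postpone its draws until $n$ is known.

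**Lemma 3.** *The function $\rho$ is a continuous distribution function on $[0,1]$. The two schedules of a plan have the same law, and $\bar G:=\mathbb E\,G(\sigma^+)$ satisfies $|\bar G-G(q)|\le\frac12$.*

### 3.4 The Algorithm and Its Guarantees

> **Algorithm 1 (`ExALS`).** Set $\eta=2^{-16}/L$ and let $p$ be uniform on $\mathcal H$. In each block:
>
> 1. Choose one of two branches by a fair coin.
>    - *Local:* draw a plan and run Steer on it.
>    - *Global:* draw two independent plans and run Steer on their schedules $\sigma^+$, with $I=[L]$ and $n=L$.
> 2. If the branch is local and the mode is observe, set
> $$\hat G(h)=\frac{8L}{n}\sum_{t\in I}g_t\big(h(x_t)-q(x_t)\big).$$
> Otherwise set $\hat G=0$.
> 3. Replace $p(h)$ by $p(h)\big/\big(Z\,(1-\eta\hat G(h))\big)$, where $Z$ normalizes the weights.

Step 2 uses only observed gains, since $Q_{v_j}$ answers all of $\Lambda_j$. Step 3 is an optimistic form of exponential weighting, in the spirit of [13]. The next lemma says that the extra gain of a block pays for the variance of both the estimator and the learner's own gain.

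**Lemma 4.** *Condition on the history before a full block. Let $Y$ be the learner's gain in the block, $\Delta=Y-\bar G$, and $\Sigma=\sum_hp(h)\hat G(h)^2$. Then $\mathbb E\hat G(h)=G(h)-G(q)$, $|\hat G(h)|\le8L$, and*
$$\mathbb E[\Delta^2+\Sigma]\le2^{14}L\,(\mathbb E\Delta+2).$$

**Regret Bound.** Summing over blocks gives our main result.

**Theorem 1.** *For every finite $\mathcal H$, Algorithm 1 deploys only members of $\overline{\mathcal H}$ and always satisfies $\mathbf{Sw}_T\le8\lceil T/L\rceil$. For every fixed sequence and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathbf{Reg}_t\le\frac{3t}L+2^{18}L\ln\frac{2|\mathcal H|}\delta\qquad\text{for all }t\le T.\tag{2}$$

**SR Violation Bound.** Let $R$ be the right side of (2) at $t=T$, and put $B=(T+(1+\lambda)R)/\lambda$. Since the learner observes $\mathcal V_t$, it can add a safeguard: deploy $\mathbf 0$ forever once $\mathcal V_t>B$.

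**Corollary 1.** *With the safeguard, $\max_{t\le T}\mathcal V_t\le B+1$ and $\mathbf{Sw}_T\le8\lceil T/L\rceil+1$ against every adversary. On every fixed sequence, (2) still holds with probability at least $1-\delta$. For $\lambda=\sqrt T$, $T\ge\ln(|\mathcal H|/\delta)$, and $L\asymp\sqrt{T/\ln(|\mathcal H|/\delta)}$, all three bounds are $O(\sqrt{T\ln(|\mathcal H|/\delta)})$.*

## 4 Optimality

In this section we assume $\lambda\ge2/(1-\alpha)$ and put $\mu=\frac13\min\{\alpha,1-\alpha\}$. Every gain in $[-\mu,\mu]$ then arises from some $e_t\in[0,1]$. The lower bounds also hold for binary feedback, by replacing each $e_t$ with an independent Bernoulli variable of that mean.

### 4.1 The Trade-off Between Regret and Switches

For integers $1\le S\le T$, let $\mathcal M(\mathcal H,T,S)$ be the minimax expected regret over learners that deploy arbitrary abstainers and switch at most $S$ times. Write
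$$\mathsf R(d)=\min\Big\{T,\ \sqrt{dT}+\frac{dT}S\Big\}.$$
The Littlestone dimension $\operatorname{Ldim}(\mathcal H)$ is the largest depth of a complete binary tree of inputs in which every root-to-leaf path is realized by some $h\in\mathcal H$.

**Theorem 2.** *There is an absolute constant $C$ such that the following hold.*

*(a) For every class, finite or infinite, with $\operatorname{Ldim}(\mathcal H)=d$,*
$$\frac\mu{128}\,\mathsf R(d)\le\mathcal M(\mathcal H,T,S)\le C\,\mathsf R\big(\min\{\ln|\mathcal H|,\ d\ln(T+1)\}\big).$$
*The lower bound holds even with full feedback.*

*(b) For every finite closed class,*
$$\frac\mu{256}\,\mathsf R(\ln|\mathcal H|)\le\mathcal M(\mathcal H,T,S)\le C\,\mathsf R(\ln|\mathcal H|),$$
*and a proper learner attains the upper bound.*

In particular, for $K$ distinct thresholds and $T\ge\ln K$, order $\sqrt{T\ln K}$ threshold changes are necessary and sufficient to match the regret bound of `ExAUL`.

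### 4.2 When Can the Learner Stay in Its Class?

**Theorem 3.** *Fix $\alpha$ and a finite class $\mathcal H$. Over proper learners, the minimax value of $\mathbb E[\mathbf{Reg}_T+\mathbf{Sw}_T]$ is $\Theta(\sqrt T)$ if $\mathcal H$ is closed. Otherwise it is $\Omega(T^{2/3}/\ln T)$ and $O(T^{2/3})$.*

For example, let $h^1$ threshold a likelihood score and $h^2$ a self-consistency score, with neither answer set containing the other. Choosing among $\{\mathbf 0,h^1,h^2\}$ has rate $\widetilde\Theta(T^{2/3})$. Also allowing "both pass" and "either passes" lowers the rate to $\sqrt T$, although the benchmark becomes stronger.

## 5 Conclusion

Learning to abstain from bandit feedback requires about as many policy changes as learning from full feedback, provided that abstainers can be combined by AND and OR. For a proper learner, closure under these two operations is exactly what separates the rates $\sqrt T$ and $T^{2/3}$.

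**Limitation.** Our constants are large and unoptimized, and we report no experiments. The algorithm stores one weight per abstainer. For classes that are infinite or not closed, the bounds of Theorem 2(a) can differ by a factor of order $\ln T$.

## References

1. M. Lee, Y. Jung, S. Park. Online conformal abstention under adversarial bandit feedback. NeurIPS, 2026. arXiv:2506.14067.
2. N. Cesa-Bianchi, T. Cesari, R. Colomboni, E. Esposito, F. Fusco, T. Koren. The price of partial information with switching costs: A complete characterization for feedback graphs. arXiv:2606.03851, 2026.
3. R. Arora, O. Dekel, A. Tewari. Online bandit learning against an adaptive adversary: From regret to policy regret. ICML, 2012.
4. S. Bubeck, N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. Found. Trends Mach. Learn., 2012.
5. Y. Geifman, R. El-Yaniv. Selective classification for deep neural networks. NeurIPS, 2017.
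6. Y. Abbasi-Yadkori et al. Mitigating LLM hallucinations via conformal abstention. arXiv:2405.01563, 2024.
7. D. Helmbold, N. Littlestone, P. Long. Apple tasting. Information and Computation, 2000.
8. V. Raman, U. Subedi, A. Raman, A. Tewari. Apple tasting: Combinatorial dimensions and minimax rates. COLT, 2024.
9. A. Kalai, S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.
10. S. Geulen, B. Vöcking, M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. COLT, 2010.
11. J. Altschuler, K. Talwar. Online learning over a finite action set with limited switching. COLT, 2018.
12. O. Dekel, J. Ding, T. Koren, Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. STOC, 2014.
13. G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. NeurIPS, 2015.
14. S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.
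15. G. Birkhoff. Rings of sets. Duke Math. J., 1937.
16. N. Linial, M. Saks. Every poset has a central element. J. Combin. Theory Ser. A, 1985.
17. G. Bartók, D. Foster, D. Pál, A. Rakhlin, C. Szepesvári. Partial monitoring: Classification, regret bounds, and algorithms. Math. Oper. Res., 2014.

## A Proofs

### A.1 A Proof of Lemma 1

All three choices in Steer make the same decision outside $I$. If $i>r$, take $\zeta$ to be a uniform sign. Then
$$Y-M=\frac\xi2D_n+\frac{\zeta-\xi}2(D_k-D_i)\,\mathbb 1(i<k)+\varepsilon,$$
where $\varepsilon$ is the change caused by deploying the OR in round $t_i$. We have $|\varepsilon|\le1$. Also, $\varepsilon\ne0$ requires that $\sigma^\xi$ abstains while the other schedule answers, so $\mathbb E\varepsilon\ge-\frac12$.

The terms containing $\xi$ have mean zero. Given $k$, the term containing $\zeta$ has mean
$$\frac1{2n}\sum_{i<a\le k}z_iz_a=\frac1{4n}\Big(D_k^2-\sum_{a\le k}z_a^2\Big)\ge\frac{D_k^2}{4n}-\frac14.$$
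Since $\mathbb ED_k^2=\Gamma$, the first claim follows.

Next, $|Y-M|\le\frac12|D_n|+|D_k|+|D_i|+1$. By Cauchy–Schwarz and the identity $D_n^2+\mathbb ED_i^2=2\Gamma$,
$$\mathbb E(Y-M)^2\le D_n^2+4\Gamma+4\,\mathbb ED_i^2+4\le12\Gamma+4.\qquad\blacksquare$$

### A.2 A Proof of Lemma 2

(a) If $u=q(x)\in(v,2v]$, then for each $a\le m$,
$$\mathbb E[A_v(x)\mid h^{(a)}]=b(1-u)^{1-m}\Big(1-\big(1-h^{(a)}(x)\big)(1-u)^{m-1}\Big)=b(1-u)^{1-m}-b+b\,h^{(a)}(x).\tag{3}$$
Hence $X_a:=\mathbb E[F(A_v)\mid h^{(a)}]$ equals $bF(h^{(a)})$ plus a constant.

We now use the Hájek projection. The $X_a$ are independent and $\operatorname{Cov}(F(A_v),X_a)=\operatorname{Var}X_a$, so
$$0\le\operatorname{Var}\Big(F(A_v)-\sum_aX_a\Big)=\operatorname{Var}F(A_v)-mb^2\operatorname{Var}_{h\sim p}F(h).$$
Finally, $m\ge1/(4v)$, and Bernoulli's inequality gives $b\ge1-2v(m-1)\ge\frac12$.

(b) The values outside $(v,2v]$ follow from the definition. Inside, (3) gives $\psi_v(u)=b(1-u)^{1-m}-b(1-u)$. If $m=1$, this equals $u$, and all claims follow. If $m\ge2$, then $u\le2v<\frac12$. So $\psi_v(1)=1$ and
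$$0\le\psi_v'(u)=b(m-1)(1-u)^{-m}+b\le2(m-1)+1\le\frac1{2v}+1\le\frac1v.\qquad\blacksquare$$

### A.3 A Proof of Lemma 3

For $0\le u<u'\le1$, Lemma 2(b) gives
$$\psi_v(u')-\psi_v(u)\le\mathbb 1(u\le v<u')+\mathbb 1(u\le2v<u')+\frac1v\int_u^{u'}\mathbb 1(v<s\le2v)\,ds.$$
The integral of the right side over $v>0$ is $(\frac32+\ln2)(u'-u)$. Thus $\Psi$ is nondecreasing and Lipschitz with constant $\frac14(\frac52+\ln2)<1$. Also $\Psi(0)=0$ and $\Psi(1)=\frac12-\frac1{2L}$. Hence $\rho$ is a continuous distribution function.

The schedules have the same law by symmetry. Fix a round $t$ and let $u=q(x_t)$. Given $\theta$, the ticket is active in queue $j$ with probability $n_j/(2L)$, and inactive with probability $\frac12$. For $j\le J$, the variable $v_j$ has density $L/n_j$ on $[2^{-j},2^{1-j})$. These layers therefore contribute exactly $\Psi(u)$ to the probability of answering. So
$$\mathbb E\,\sigma_t^+(x_t)=\Psi(u)+\frac{\mathbb 1(u>0)}{2L}+\frac{\rho(u)}2=u+\frac{\mathbb 1(u>0)-\rho(u)}{2L}.$$
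Multiplying by $g_t$ and summing over the $L$ rounds proves the claim. $\blacksquare$

### A.4 A Proof of Lemma 4

**First step: the estimator.** Given $\theta$, each combination of the local branch, a mode, and a ticket has probability $1/(8L)$. If $q(x_t)=0$, then $h(x_t)=0$ for every $h\in\mathcal H$. So (1) gives both $\mathbb E\hat G(h)=G(h)-G(q)$ and $|\hat G(h)|\le8L$.

**Second step: the mean gain.** Let $M$, $\Gamma$, and $n$ refer to the block's call of Steer. Put $\Phi=\mathbb E[\Gamma/n]\ge0$, averaging over both branches. In either branch, each schedule has the law of a plan's $\sigma^+$. Hence $\mathbb EM=\bar G$, and Lemma 1 gives
$$\Phi\le4(\mathbb E\Delta+1).\tag{4}$$

**Third step: the second moment of the gain.** Let $W=\operatorname{Var}G(\sigma^+)$. By convexity, $\mathbb E(M-\bar G)^2\le W$.

In the global branch the schedules are independent, so the conditional mean of $\Gamma$ is at least $\frac12\mathbb ED_n^2=W$. That branch has probability $\frac12$ and uses $n=L$, so $W\le2L\Phi$. Also $\mathbb E\Gamma\le L\Phi$, because always $n\le L$. Lemma 1 now gives
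$$\mathbb E\Delta^2\le2W+2(12\,\mathbb E\Gamma+4)\le28L\Phi+8.\tag{5}$$

**Fourth step: the second moment of the estimator.** For a ticket $\iota$ of queue $j$, write
$$n_\iota=n_j,\qquad F_\iota(h)=\sum_{t\in I_\iota}g_th(x_t),\qquad V_\iota=\operatorname{Var}_{h\sim p}F_\iota(h).$$
Then
$$\mathbb E\Sigma=8L\;\mathbb E_\theta\sum_\iota\frac{V_\iota}{n_\iota^2}.$$

At most $L$ tickets of queue $J+1$ have nonempty $I_\iota$. Each covers one round, and has $V_\iota\le v_J\le2/L$. Together they contribute at most $16L$.

Now take a ticket of queue $j\le J$ in the local branch and compare mode. Here $D_n$ is the difference of two independent copies of $F_\iota(A_{v_j})$. By Lemma 2(a) and $v_j\le2n_j/L$, the conditional mean of $\Gamma/n$ is at least
$$\frac{\operatorname{Var}F_\iota(A_{v_j})}{n_j}\ge\frac{LV_\iota}{32n_j^2}.$$
Weighting by $1/(8L)$ and summing over these tickets gives $\Phi\ge\frac1{256}\mathbb E_\theta\sum_{\iota:\,j\le J}V_\iota/n_\iota^2$. Therefore
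$$\mathbb E\Sigma\le2048L\Phi+16L.\tag{6}$$

Combining (4)–(6), and using $L\ge2$ and $\mathbb E\Delta+1\ge0$,
$$\mathbb E[\Delta^2+\Sigma]\le8304L(\mathbb E\Delta+1)+20L\le2^{14}L(\mathbb E\Delta+2).\qquad\blacksquare$$

### A.5 A Proof of Theorem 1

**Switches.** Every deployed abstainer lies in $\overline{\mathcal H}$ by construction. Within a block, each of the two schedules changes at most twice, and Steer moves between its cases at most three times. Including the block boundary, there are at most eight switches per block.

**One block.** We have $|\eta\hat G(h)|\le2^{-13}$ and $\sum_hp(h)\hat G(h)=0$. Since $1/(1-y)\le1+y+2y^2$ for $y\le\frac12$, the normalizer satisfies $Z\le1+2\eta^2\Sigma$. Hence $Ze^{-\eta\Delta}\le e^X$, where $X=2\eta^2\Sigma-\eta\Delta$.

As $|\Delta|\le L$ and $\eta^2\Sigma\le2^{-26}$, we have $|X|\le1$ and $X^2\le\eta^2\Sigma+2\eta^2\Delta^2$. The inequality $e^X\le1+X+X^2$ and Lemma 4 give
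$$\mathbb E[Ze^{-\eta\Delta}]\le1-\eta\,\mathbb E\Delta+3\eta^2\,\mathbb E[\Delta^2+\Sigma]\le1-\eta\,\mathbb E\Delta+\eta(\mathbb E\Delta+2)\le e^{2\eta}.\tag{7}$$
Unbiasedness and $(1-y)e^y\le1$ also give, for each $h$,
$$\mathbb E\Big[\big(1-\eta\hat G(h)\big)\,e^{\eta(G(h)-G(q))}\Big]\le1.\tag{8}$$

**All blocks.** Index the blocks by $s$. By (7) and (8), the products over $s$ of $Z_se^{-\eta\Delta_s-2\eta}$, and of the expression inside (8), are nonnegative supermartingales.

Apply Ville's inequality and a union bound. With probability at least $1-\delta$, for every $h$ and every number $N$ of completed blocks,
$$\sum_{s\le N}\big(\ln Z_s-\eta\Delta_s-2\eta\big)\le\ln\frac2\delta,$$
$$\sum_{s\le N}\Big(\ln\big(1-\eta\hat G_s(h)\big)+\eta\big(G_s(h)-G_s(q_s)\big)\Big)\le\ln\frac{2|\mathcal H|}\delta.$$
The update rule implies
$$\sum_{s\le N}\Big(\ln Z_s+\ln\big(1-\eta\hat G_s(h)\big)\Big)=\ln\frac{p_1(h)}{p_{N+1}(h)}\ge-\ln|\mathcal H|.$$
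Lemma 3 gives $G_s(q_s)+\Delta_s\le Y_s+\frac12$. Adding the two concentration bounds therefore yields
$$\sum_{s\le N}\big(G_s(h)-Y_s\big)\le\frac52N+\frac2\eta\ln\frac{2|\mathcal H|}\delta.$$
Take $N=\lfloor t/L\rfloor$. The unfinished block adds at most $L$, which proves (2). $\blacksquare$

### A.6 A Proof of Corollary 1

The violation grows by at most one per round and stops changing once the safeguard acts. The safeguard adds at most one switch.

For the learner without the safeguard, comparison with $\mathbf 0$ gives the conversion of [1]:
$$\mathbf{Reg}_t\ge-\sum_{s\le t}g_sh_s(x_s)\ge\frac{\lambda\mathcal V_t-t}{1+\lambda}.$$
On the event (2), we thus have $\mathcal V_t\le B$ for all $t$. The safeguard never acts on this event, so the two learners coincide. The stated rates follow by substitution. $\blacksquare$

### A.7 A Proof of Theorem 2

**Upper bound for finite classes.** If $S<16$, the trivial bound $T$ suffices. Otherwise, let $L$ be the least power of two that is at least $\max\{16T/S,\sqrt{T/\ln|\mathcal H|}\}$. Then $8\lceil T/L\rceil\le S$. Algorithm 1 does not depend on $\delta$, so integrating (2) gives
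$$\mathbb E\,\mathbf{Reg}_T\le\frac{3T}L+2^{18}L\big(\ln(2|\mathcal H|)+1\big)=O\Big(\sqrt{T\ln|\mathcal H|}+\frac{T\ln|\mathcal H|}S\Big).$$

**Upper bound for finite Littlestone dimension.** We use the experts of [14], updated only between blocks. There is one expert for each set $E\subseteq[T]$ with $|E|\le d$, so there are at most $(T+1)^d$ experts.

An expert keeps a class $\mathcal F$, initially $\mathcal H$. During a block it uses the abstainer that maps $x$ to the label $y$ maximizing $\operatorname{Ldim}\{h\in\mathcal F:h(x)=y\}$. Ties go to $0$, and $\operatorname{Ldim}\emptyset=-1$. After a block that meets $E$, the expert takes the first round $t\in E$ of that block. It keeps only the members of $\mathcal F$ that disagree with its abstainer at $x_t$. This strictly lowers the dimension of a nonempty $\mathcal F$.

Given $h\in\mathcal H$, build $E$ block by block, selecting the first round, if any, in which the expert disagrees with $h$. Then $h$ stays in $\mathcal F$, so at most $d$ rounds are selected. This expert agrees with $h$ on all but $dL$ rounds.

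The proof of Theorem 1 requires only that each expert is a fixed abstainer during a block, known when the block starts. It therefore applies to these experts, and gives expected regret $O(T/L+Ld\ln(T+1))$ against $\mathcal H$. Choose $L$ as above, with $d\ln(T+1)$ in place of $\ln|\mathcal H|$.

**Lower bound.** We combine the tree construction of [14] with repeated losses, as in [10, 11]. Take positive integers $d'\le d$ and $s$ with $d's\le T$, and let $r=\lfloor T/(d's)\rfloor\ge T/(2d's)$.

Use $d'$ epochs, each consisting of $r$ segments of $s$ rounds. Leftover rounds have gain zero. Throughout an epoch, the input is the current node of a shattered tree. Each segment has constant gain $\pm\mu$, with an independent uniform sign. After the epoch, move to child $1$ if its total gain is positive, and to child $0$ otherwise. This sequence is generated independently of the learner.

Some $h\in\mathcal H$ realizes the path. A sum of $r$ uniform signs has expected absolute value at least $\sqrt{r/2}$, by Khintchine's inequality. So the expected gain of $h$ is at least
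$$d'\mu s\cdot\tfrac12\sqrt{r/2}\ge\tfrac\mu4\sqrt{d'sT}.$$

Even with full feedback, the learner's first decision in a segment is independent of that segment's sign. Repeating this decision throughout the segment has expected gain zero. Departing from it requires a switch within the segment and gains at most $\mu(s-1)$. Thus
$$\mathbb E\,\mathbf{Reg}_T\ge\mu\Big(\tfrac14\sqrt{d'sT}-(s-1)S\Big).$$
We make two choices of parameters.

- Taking $d'=\min\{d,T\}$ and $s=1$ gives $\frac\mu4\min\{T,\sqrt{dT}\}$.
- Take $d'=\min\{d,S\}$ and $s=\lceil y\rceil$, where $y=d'T/(64S^2)$. Either $s=1$ or $s\le2y$, so $d's\le T$. The bound is at least $\mu(\frac14\sqrt{d'yT}-yS)=\frac\mu{64}\min\{T,dT/S\}$.

Averaging the two bounds proves (a).

**Closed classes.** Consider a finite closed class with at least two members. Discard the inputs on which it is constant, and identify inputs that no member distinguishes. By Birkhoff's representation [15], the answer sets are exactly the down-sets of a partial order on the remaining inputs.

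Linial and Saks [16] proved that every nonempty finite poset has an element lying in a fraction between $\delta_0$ and $1-\delta_0$ of its down-sets, where $\delta_0=(3-\log_25)/4>\frac16$. Splitting the class on that input leaves two closed classes, each containing at least a sixth of the members.

By induction, $\operatorname{Ldim}(\mathcal H)\ge\log_6|\mathcal H|\ge\frac12\ln|\mathcal H|$. Since $\mathsf R(d/2)\ge\mathsf R(d)/2$, part (b) follows from (a). Algorithm 1 is proper because $\overline{\mathcal H}=\mathcal H$. $\blacksquare$

### A.8 A Proof of Theorem 3

For closed classes, use Theorem 1 with $L\asymp\sqrt T$, and the lower bound of Theorem 2 with $S=T$.

For any class, the upper bound follows from mini-batching [3]. Run Exp4 without mixing, whose expected regret with two actions over $N$ rounds is $O(\sqrt{N\ln|\mathcal H|})$ [4, Section 4.2]. Hold each sampled expert for $L$ rounds, and give Exp4 one uniformly random round of that block. The expected regret is $O(\sqrt{LT\ln|\mathcal H|})$, with at most $T/L$ switches. Take $L\asymp(T/\ln|\mathcal H|)^{1/3}$.

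It remains to prove the lower bound when $\mathcal H$ is not closed.

**First step: an incomparable edge.** As in partial monitoring [17], we examine neighboring actions. Keep one input from each group that $\mathcal H$ cannot distinguish. View $\mathcal H$ as the vertex set of a 0/1 polytope $P$. We claim that some edge of $P$ has endpoints that are incomparable coordinatewise.

Suppose not, and take $h,h'\in\mathcal H$. Fixing all coordinates on which they agree defines a face $P'$ containing both. The coordinate sum changes strictly along every edge, so it has a unique maximizer $\bar h$ on $P'$. Every vertex of $P'$ has an edge path to $\bar h$ along which the sum increases. This path increases coordinatewise, so $\bar h\ge h\vee h'$.

Membership in $P'$ gives $\bar h\le h\vee h'$. Hence $h\vee h'\in\mathcal H$. Minimizing the sum likewise gives $h\wedge h'\in\mathcal H$. So $\mathcal H$ is closed, a contradiction.

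Let $h^1,h^2$ be the endpoints of an incomparable edge. There are inputs $y^1,y^2$ with $h^a(y^{a'})=\mathbb 1(a=a')$. The edge does not contain $\mathbf 0$, so it is a proper face. Hence there are a vector $\omega$ with $\|\omega\|_1=1$ and a gap $\gamma\in(0,1]$ such that
$$\langle\omega,h^1\rangle=\langle\omega,h^2\rangle\ge\langle\omega,h\rangle+\gamma\qquad\text{for all other }h\in\mathcal H.$$

**Second step: embedding a bandit.** Let $c_t(1),c_t(2)\in[0,1]$ be two-armed bandit losses, and put $\kappa=\gamma/5$. Generate each round independently as follows.

- For each $a\in\{1,2\}$, with probability $\kappa$ the round has *type $a$*: its input is $y^a$ and its gain is $-\mu c_t(a)$.
- Otherwise, its input is $x$ with probability $|\omega_x|$, and its gain is $\mu\operatorname{sign}(\omega_x)$.

The mean gain of $h$ is
$$\bar g_t(h)=\mu\Big((1-2\kappa)\langle\omega,h\rangle-\kappa\sum_ac_t(a)h(y^a)\Big).$$

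A bandit player can simulate any proper learner on this stream. If $h_t=h^a$, it pulls arm $a_t=a$. Otherwise we call the round *off*. The player then pulls arm $a$ if the round has type $a$, and arm $1$ if it has neither type. In every case it can supply the learner's feedback. If there are $N$ off rounds, it switches at most $\mathbf{Sw}_T+N+1$ times, counting its first pull.

**Third step: comparing regrets.** Let $a^*$ be the best arm. In a round that is not off,
$$\bar g_t(h^{a^*})-\bar g_t(h_t)=\mu\kappa\big(c_t(a_t)-c_t(a^*)\big).$$
In an off round, the left side is at least
$$\mu\big((1-2\kappa)\gamma-\kappa\big)\ge2\mu\kappa\ge\mu\kappa\big(c_t(a_t)-c_t(a^*)+1\big).$$
The abstainer $h_t$ is independent of the draw in round $t$. Summing over $t$ and using $\mu\kappa\le1$,
$$\mathbb E[\mathbf{Reg}_T+\mathbf{Sw}_T]\ge\mu\kappa\,(R_{\rm bandit}-1),$$
where $R_{\rm bandit}$ is the player's expected regret including unit switching costs.

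For $T\ge6$, every randomized two-armed bandit player has a fixed loss sequence with $R_{\rm bandit}\ge T^{2/3}/(100\log_2T)$ [12, Theorem 2, with Yao's principle]. Averaging over the generated streams then gives a fixed stream on which the claimed lower bound holds. $\blacksquare$
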